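\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\id}{I}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[An infinite Jordan block with one-sided controls]{On the null-controllability and minimal time of an infinite Jordan block with one-sided controls}
\author{Claude}
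\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linear system in $\ell^2$ whose matrix is an infinite Jordan block with $\lambda\in\RR$ on the diagonal, and require each component of the control to be free, nonnegative, nonpositive or zero. We find all such patterns for which the system is locally null-controllable. For these patterns it is globally null-controllable under an energy bound if and only if $\lambda<1$. We give a formula for the minimal time needed to control all states, and show that this time is either $0$ or at least $\pi/2$. When every component ranges over a half-line, the formula counts permutations with a given descent set, and every value in $[\pi/2,\infty]$ occurs. For the periodic signs $+,+,-,-,\dots$ all states can be transferred to the origin in time $T$ if and only if $T>\pi/2$, with worst-case energy of order $(T-\pi/2)^{-3}$ as $T\downarrow\pi/2$, although no finite section of the system is locally null-controllable.
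\end{abstract}
\maketitle

\section{Statement of the problem}\label{sec:problem}

Infinite systems of ODEs need not share the control properties of their finite sections. Azamov, Ibragimov, Mamayusupov and Ruziboev \cite{AIMR} proposed the infinite Jordan block as a simple model in which the two can be compared. They proved that, with a free control in every equation, the system is locally null-controllable for every value $\lambda$ of the diagonal entry, and globally null-controllable if $\lambda\le-1$. They also asked what happens for more general inputs. Their controls come from Gramian operators and, near the origin, work in any positive time. The method was later applied to time optimal control of stable block diagonal systems in \cite{RMIK}.

In this work we determine how far these results survive when some controls are removed and others may act in one direction only. In finite dimensions, one-sided controllability is decided by Brammer's theorem \cite{Br}, which adds to the Kalman condition a sign condition on the real eigenvectors of the adjoint matrix. Extensions to Banach spaces such as \cite{KS} use control sets with interior points. An orthant of $\ell^2$ has no interior points, and the adjoint of our operator has no eigenvectors. Sign constraints are known to cause waiting times, both for ODEs and for heat equations (see for example \cite{LTZ, PZ}).

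If all controls are one-sided, every finite section of the Jordan block is uncontrollable, because its last coordinate can be pushed only one way. The infinite system has no last coordinate, and we show that it can be exactly controllable. There is then a waiting time, which we compute for every pattern. Its smallest possible value is $\pi/2$.

The results are stated below. Section \ref{sec:time} is devoted to the minimal time, Section \ref{sec:control} to null-controllability and its cost, and Section \ref{sec:disc} to related work and open questions.

\medskip
Let $\ell^2$ be the real Hilbert space of square summable sequences $\y=(y_1,y_2,\dots)$, with standard basis $\e_1,\e_2,\dots$. Consider
\begin{equation}\label{eq:syst}
\dot y_n=\lambda y_n+y_{n+1}+f_n,\quad n\in\NN,\qquad \y(0)=\y_0\in\ell^2 .
\end{equation}
In operator form $\dot\y=A\y+\f$, where $A=\lambda\id+E$ and $[E\y]_n=y_{n+1}$. The solution is
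\[
\y(t)=e^{tA}\Big(\y_0+\int_0^te^{-sA}\f(s)\,ds\Big).
\]
The $N$th \emph{finite section} consists of the first $N$ equations with $y_{N+1}=0$.

A \emph{pattern} is a sequence $\Omega=(\Omega_n)_{n\in\NN}$ in which each $\Omega_n$ is one of the sets
\[
\RR,\qquad [0,\infty),\qquad (-\infty,0],\qquad \{0\}.
\]
The index $n$ is \emph{two-sided} if $\Omega_n=\RR$, and \emph{one-sided} if $\Omega_n=\eps_n[0,\infty)$ with $\eps_n=\pm1$. If all indices are one-sided, we call the pattern a \emph{sign sequence} and identify it with $(\eps_n)$. A \emph{block} $[a,b]$ is a set of consecutive indices, and its length is $b-a+1$. A set of indices has \emph{bounded gaps} if it meets every block of some fixed length.

A \emph{control} is a function $\f\in L^2([0,T],\ell^2)$ with $f_n(t)\in\Omega_n$ for all $n$ and almost all $t$. Fix $\rho>0$ and call a control \emph{admissible} if $\|\f\|_{L^2}\le\rho$. The system is \emph{globally null-controllable} if for every $\y_0$ there are $T$ and an admissible control with $\y(T)=0$. It is \emph{locally null-controllable} if this holds for all $\y_0$ in a neighbourhood of $0$. When all indices are two-sided, this is the setting of \cite{AIMR}.

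Without any bound on the control, define the worst-case energy and the \emph{minimal time} by
\[
\En(T)=\sup_{\|\y_0\|_2\le1}\ \inf\big\{\|\f\|_{L^2}^2:\ \f\text{ is a control},\ \y(T)=0\big\},
\]
\[
T_*=\inf\{T>0:\En(T)<\infty\},
\]
where $\inf\emptyset=\infty$. The function $\En$ is nonincreasing. We will see that $\En(T)<\infty$ exactly when every state can be transferred to the origin in time $T$.

We begin with the obstructions.

\begin{proposition}\label{prop:obstr}
Suppose that $\Omega_n\subset\eps_n[0,\infty)$ for all $n$, where $\eps_n=\pm1$. Then no finite section of \eqref{eq:syst} is locally null-controllable. Moreover, if a control transfers $\eps_1\e_1$ to the origin in time $T$, then it has infinitely many nonzero components and $T\ge\pi/2$.
\end{proposition}

Controllability of the infinite system is governed by the following condition.
\begin{itemize}
\item[(H)] There is $L$ such that every block of length $L$ contains indices $i,j$ of the same parity, possibly equal, with $1\in\Omega_i$ and $-1\in\Omega_j$.
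\end{itemize}

\begin{theorem}\label{thm:control}
Let $\Omega$ be any pattern and $\lambda\in\RR$.
\begin{itemize}
\item[(i)] System \eqref{eq:syst} is locally null-controllable if and only if $T_*<\infty$, and this holds if and only if {\rm(H)} holds.
\item[(ii)] It is globally null-controllable if and only if {\rm(H)} holds and $\lambda<1$.
\item[(iii)] If the set of two-sided indices has bounded gaps, then $T_*=0$. Otherwise $T_*\ge\pi/2$.
\end{itemize}
\end{theorem}

To describe $T_*$, let $\Omega_n^*=\{s\in\RR: sx\ge0\text{ for all }x\in\Omega_n\}$. Thus $\RR^*=\{0\}$, $\{0\}^*=\RR$, and half-lines are unchanged. A \emph{chain} for the block $[a,b]$ on an interval $I$ is a family of polynomials $Q_a,\dots,Q_b$ with
\[
Q_a\equiv\pm1,\qquad Q_{n+1}'=-Q_n,\qquad Q_n(t)\in\Omega_n^*\quad(t\in I).
\]
Put
\[
\mu[a,b]=\inf\Big\{\int_0^1|Q_b|\,dt:\ (Q_n)\text{ is a chain on }[0,1]\Big\},\qquad
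m_k=\inf_{a\in\NN}\mu[a,a+k-1].
\]
For signs $\eps_a,\dots,\eps_b$ and $k=b-a+1$, let $P[a,b]$ be the proportion, among all $k!$ permutations $(w_a,\dots,w_b)$ of $1,\dots,k$, of those for which
\[
w_n>w_{n+1}\iff\eps_n=\eps_{n+1}\qquad(a\le n<b).
\]
Our main result is the following. We use the convention $\infty^{-1/k}=0$.

\begin{theorem}\label{thm:time}
\begin{itemize}
\item[(i)] For every pattern and every $\lambda$,
\[
T_*=\lim_{k\to\infty}m_k^{-1/k},
\]
and the limit exists in $[0,\infty]$.
\item[(ii)] For a sign sequence, $\mu[a,b]=P[a,b]$.
\item[(iii)] For a sign sequence, $T_*=\pi/2$ if and only if
\[
\nu_k:=\max_{a}\#\{n\in[a,a+k-1]:\eps_{n+2}=\eps_n\}=o(k).
\]
In particular, $T_*=\pi/2$ for the periodic signs $+,+,-,-,\dots$.
\item[(iv)] Every value in $[\pi/2,\infty]$ is the minimal time of some sign sequence.
\end{itemize}
\end{theorem}

So the set of all minimal times is exactly $\{0\}\cup[\pi/2,\infty]$. The last result describes the energy near $T_*$.

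\begin{theorem}\label{thm:energy}
Suppose that $0<T_*<\infty$. The constants below depend only on $\Omega$ and $\lambda$.
\begin{itemize}
\item[(i)] We have $\En(T_*)=\infty$, and $\En(T_*+\delta)\ge c\,\delta^{-3}$ for $0<\delta\le1$, where $c>0$.
\item[(ii)] If $\Omega$ is a periodic sign sequence, then also $\En(T_*+\delta)\le C\delta^{-3}$ for $0<\delta\le1$.
\end{itemize}
\end{theorem}

The following picture is not used in the proofs, but it explains the number $\pi/2$. Take $\lambda=0$ and the signs $+,+,-,-,\dots$, allow impulsive controls, and put $\omega=\pi/(2T)$. An impulse with the permitted signs moves $\e_1$ to $(1,0,-\omega^2,0,\omega^4,\dots)$. The free motion from there is $y_n(t)=(d/dt)^{n-1}\cos\omega t$. At time $T$ it arrives at $(0,-\omega,0,\omega^3,\dots)$, which a second permitted impulse moves to $0$. This trajectory lies in $\ell^2$ exactly when $T>\pi/2$.

\section{Minimal time}\label{sec:time}

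For $\g\in\ell^2$ let $\p(t)=e^{-tE^*}\g$. With $g_m=0$ for $m\le0$ we have
\begin{equation}\label{eq:adj}
p_n(t)=\sum_{l\ge0}\frac{(-t)^l}{l!}\,g_{n-l},\qquad p_1'=0,\qquad p_{n+1}'=-p_n .
\end{equation}
Put $d_n(t)=\dist(p_n(t),\Omega_n^*)$ and $\dd=(d_n)$. Note that $d_n\le|p_n|$ and that $\dd$ is positively homogeneous in $\g$. If $\f$ transfers $\y_0$ to the origin in time $T$, then
\begin{equation}\label{eq:pair}
\langle\y_0,\g\rangle=-\int_0^Te^{-\lambda t}\langle\f(t),\p(t)\rangle\,dt .
\end{equation}
The first lemma is the usual duality between control and observation, adapted to cones.

\begin{lemma}\label{lem:dual}
For every $T>0$,
\begin{equation}\label{eq:dual}
\En(T)^{-1}=\inf_{\|\g\|_2=1}\int_0^Te^{-2\lambda t}\|\dd(t)\|_2^2\,dt .
\end{equation}
Every state can be transferred to the origin in time $T$ if and only if $\En(T)<\infty$. The system is locally null-controllable if and only if $T_*<\infty$.
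\end{lemma}

\begin{proof}
Let $C_T$ be the set of vectors $-\int_0^Te^{-tA}\f\,dt$, where $\f$ is a control of norm at most $1$. These are the states which such controls transfer to the origin. The set $C_T$ is convex and weakly compact, contains $0$, and increases with $T$.

For $x\in\Omega_n$ we have $-xp_n\le|x|d_n$. Equality holds when $x$ is the point of $\Omega_n$ nearest to $-p_n$, and then $|x|=d_n$. By \eqref{eq:pair} and the Cauchy--Schwarz inequality,
\[
\max_{\y_0\in C_T}\langle\y_0,\g\rangle=\Big(\int_0^Te^{-2\lambda t}\|\dd(t)\|_2^2\,dt\Big)^{1/2}.
\]
Now $\En(T)\le r^{-2}$ means that $C_T$ contains the ball of radius $r$ about $0$. By the separation theorem, this holds if and only if the above maximum is at least $r$ for all unit vectors $\g$. This proves \eqref{eq:dual} and the two ``if'' statements.

If every state can be transferred to the origin in time $T$, then the sets $j(C_T\cap-C_T)$, $j\in\NN$, cover $\ell^2$. If the system is locally null-controllable, then the sets $\rho(C_j\cap-C_j)$ cover a ball. In either case Baire's theorem shows that one of the sets has an interior point. Being convex and symmetric, it contains a ball about $0$.
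\end{proof}

The weight $e^{-2\lambda t}$ is bounded above and below on $[0,T]$, and each $e^{-sE^*}$ is invertible. Therefore, for any interval $I$ of length $T$,
\begin{equation}\label{eq:shift}
\En(T)=\infty\iff\inf_{\|\g\|_2=1}\int_I\|\dd(t)\|_2^2\,dt=0 .
\end{equation}
In particular $T_*$ does not depend on $\lambda$.

Suppose that signs $\eps_n$ and an interval $I=[\alpha,\beta]$ are given. We call step $n$ a \emph{rise} if $\eps_{n+1}\ne\eps_n$ and a \emph{fall} otherwise, and we put
\[
x_n=\alpha,\quad V_nu(t)=\int_\alpha^tu\,ds\quad\text{for a rise},\qquad
x_n=\beta,\quad V_nu(t)=\int_t^\beta u\,ds\quad\text{for a fall}.
\]
For $u_n=\eps_np_n$, the equation $p_{n+1}'=-p_n$ is equivalent to
\begin{equation}\label{eq:volt}
u_{n+1}=u_{n+1}(x_n)+V_nu_n .
\end{equation}
The operators $V_n$ preserve positivity. Each is the Volterra operator or its adjoint, so its norm in $L^2(I)$ is $2|I|/\pi$ (see \cite{Hal}).

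The integral of $V_{b-1}\cdots V_a1$ over $I$ is the volume of the set of points $(\xi_a,\dots,\xi_b)\in I^k$, $k=b-a+1$, with $\xi_n<\xi_{n+1}$ at rises and $\xi_n>\xi_{n+1}$ at falls. Hence
\begin{equation}\label{eq:P}
\int_IV_{b-1}\cdots V_a1\,dt=|I|^kP[a,b],\qquad\text{and so}\qquad P[a,b]\le(2/\pi)^{k-1}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:obstr}]
In the $N$th section the function $\eps_Ne^{-\lambda t}y_N(t)$ is nondecreasing, so no state with $\eps_Ny_N>0$ can reach the origin.

Let $\y_0=\eps_1\e_1$. Suppose that $f_N$ is the last nonzero component of $\f$, with $N=1$ if $\f=0$. Since $e^{tA}$ is upper triangular, $y_n\equiv0$ for $n>N$. Hence
\[
\eps_Ne^{-\lambda T}y_N(T)=\eps_Ny_N(0)+\int_0^Te^{-\lambda t}|f_N|\,dt>0,
\]
and $\y(T)\neq0$.

Finally, let $T<\pi/2$, $I=[0,T]$, $u_1=1$ and $u_{n+1}=V_nu_n$. Then
\[
|u_{n+1}(0)|\le\sqrt T\,\|u_n\|_{L^2(I)}\le T(2T/\pi)^{n-1},
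\]
so $\g=(\eps_nu_n(0))$ belongs to $\ell^2$. For this $\g$ we have $\eps_np_n=u_n\ge0$ on $I$. Thus the right hand side of \eqref{eq:pair} is nonpositive, while the left hand side equals $1$.
\end{proof}

\subsection{The formula for a general pattern}
Chains give lower bounds for $T_*$. We need two lemmas to show that they account for every obstruction. The first replaces approximate solutions of the sign conditions by an exact bounded solution.

\begin{lemma}\label{lem:limit}
Let $0<T_*\le\infty$. There are a pattern $(\widetilde\Omega_n)_{n\ge0}$, each finite initial segment of which occurs on a block of $\Omega$, and real entire functions $q_n$, $n\ge0$, none identically zero, such that
\[
q_{n+1}'=-q_n,\qquad|q_n(t)|\le e^{|t|},\qquad q_n(t)\in\widetilde\Omega_n^*\ \text{ for real }|t|<T_*/2 .
\]
In particular no $\widetilde\Omega_n$ equals $\RR$.
\end{lemma}

\begin{proof}
Take positive $T_j<T_*$ with $T_j\to T_*$. Fix $j$. For a unit vector $\g$ let $D_m$ be the norm of $d_m$ in $L^2(-T_j/2,T_j/2)$, with $D_m=0$ for $m\le0$. For $n\in\ZZ$ put
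\[
G_n=\max_me^{-|m-n|/j}|g_m|>0,\qquad H_n=\max_me^{-|m-n|/j}D_m .
\]
Then $\sum G_n^2\ge1$ and $\sum H_n^2\le\sum_{l\in\ZZ}e^{-2|l|/j}\cdot\sum D_m^2$. By \eqref{eq:shift} we can choose $\g$ so that $\sum H_n^2\le j^{-2}$. Then $H_n\le G_n/j$ for some $n$. Let $n_j\in\NN$ be an index at which the maximum defining this $G_n$ is attained. Since $|n_j+m-n|\le|m|+|n_j-n|$, we obtain
\begin{equation}\label{eq:loc}
|g_{n_j+m}|\le e^{|m|/j}|g_{n_j}|,\qquad D_{n_j+m}\le j^{-1}e^{|m|/j}|g_{n_j}|\qquad(m\in\ZZ).
\end{equation}

Now let $j$ vary, remembering that $\g$ depends on $j$. Pass to a subsequence along which $g_{n_j+m}/|g_{n_j}|$ tends to a limit $\tilde g_m$ for each $m\in\ZZ$, and $\Omega_{n_j+m}$ is eventually equal to some $\widetilde\Omega_m$ for each $m\ge0$. Then $|\tilde g_m|\le1=|\tilde g_0|$. By \eqref{eq:adj}, \eqref{eq:loc} and dominated convergence,
\[
\frac{p_{n_j+m}(t)}{|g_{n_j}|}\longrightarrow q_m(t):=\sum_{l\ge0}\frac{(-t)^l}{l!}\,\tilde g_{m-l}
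\]
locally uniformly. The second inequality in \eqref{eq:loc} gives $\dist(q_m(t),\widetilde\Omega_m^*)=0$ for $|t|<T_*/2$. Finally $|q_m^{(m)}(0)|=1$, so $q_m\not\equiv0$.
\end{proof}

The second lemma will let us place a chain underneath this solution. It is in the spirit of Karlin's representation of positive functions \cite{Kar}.

\begin{lemma}\label{lem:under}
Let $I$ be a compact interval, $l\in\NN$ and $\sigma=\pm1$. Let $u$ be a real entire function with $u\ge0$ and $\sigma u^{(l)}>0$ on $I$. Let $W$ be a polynomial with $0\le W\le\sigma u^{(l)}$ on $I$. Then there is a polynomial $U$ with $\sigma U^{(l)}=W$ and $0\le U\le u$ on $I$.
\end{lemma}

\begin{proof}
The polynomials $R$ of degree less than $l$ with $0\le R\le u$ on $I$ form a nonempty compact set. Choose one with the largest integral over $I$, and put $v=u-R$. Then $0\le v\le u$ and $v^{(l)}=u^{(l)}$. By Rolle's theorem $v$ has at most $l$ zeros in $I$, counted with multiplicity. Let $Z$ be the monic polynomial with exactly these zeros.

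The function $v/Z$ is continuous and has no zeros on $I$. Hence $0\le\eta Z\le v$ on $I$ for a small $\eta\ne0$ of the same sign as $v/Z$. If $\deg Z<l$, then $R+\eta Z$ contradicts the choice of $R$. Thus $\deg Z=l$.

Take any polynomial solution of $\sigma U^{(l)}=W$ and subtract its remainder modulo $Z$, so that $Z$ divides $U$. Suppose that a smooth function $F$ vanishes at the zeros of $Z$, with multiplicities. The remainder formula for Hermite interpolation gives, for each $t\in I$, a point $\xi\in I$ with
\[
F(t)=Z(t)F^{(l)}(\xi)/l! .
\]
The choice $F=v$ shows that $\sigma Z\ge0$ on $I$. The choices $F=U$ and $F=v-U$ then give $0\le U\le v\le u$.
\end{proof}

\begin{proof}[Proof of items {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:time}]
By translation and the scaling $Q_n(t)\mapsto T^{n-a}Q_n(t/T)$, the infimum of $\int_I|Q_b|$ over chains on an interval $I$ of length $T$ equals $T^k\mu[a,b]$, where $k=b-a+1$.

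\textbf{Lower bound for $T_*$.} Given a chain for $[a,b]$ on $[0,T]$, put $g_n=Q_n(0)$ for $n\in[a,b]$ and $g_n=0$ otherwise. Then $\|\g\|_2\ge1$. Also $p_n=0$ for $n<a$ and $p_n=Q_n$ for $n\in[a,b]$, so $d_n=0$ on $[0,T]$ for $n\le b$. The remaining components are iterated integrals of $Q_b$ starting at $0$. Hence for $t\in[0,T]$,
\[
\|\dd(t)\|_2\le\sum_{l\ge1}|p_{b+l}(t)|\le\sum_{l\ge1}\frac{T^{l-1}}{(l-1)!}\int_0^T|Q_b|\,ds=e^T\int_0^T|Q_b|\,ds .
\]
By \eqref{eq:dual}, $\En(T)^{-1}\le C(T^km_k)^2$ with $C$ independent of $k$. If $T<\limsup m_k^{-1/k}$, then $\liminf T^km_k=0$, and so $\En(T)=\infty$. Thus $T_*\ge\limsup m_k^{-1/k}$.

\textbf{Upper bound for $T_*$.} We may assume $T_*>0$. Let $0<T<T_*$ and $I=[-T/2,T/2]$. We show that $T^km_k$ is bounded for large $k$. This gives $T\le\liminf m_k^{-1/k}$ and proves (i).

Take $\widetilde\Omega_n$ and $q_n$ from Lemma \ref{lem:limit}. It suffices to construct, for all large $k$, a chain $Q_0,\dots,Q_{k-1}$ for $\widetilde\Omega$ on $I$ with $\sup_I|Q_{k-1}|$ bounded independently of $k$. If all $\widetilde\Omega_n$ equal $\{0\}$, take $Q_n=(-t)^n/n!$.

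Otherwise let $n_1<n_2<\cdots$ be the finite or infinite list of one-sided indices of $\widetilde\Omega$, with signs $s_1,s_2,\dots$. Choose $h>0$ with $T/2+h<T_*/2$ and put
\[
u_i(t)=Ks_i\int_0^hq_{n_i}(t+x)\,dx,
\]
where $K>0$ will be fixed in a moment. These entire functions are uniformly bounded on $I$. They are strictly positive there, because $s_iq_{n_i}$ is nonnegative on $I+[0,h]$ and has isolated zeros. Moreover
\[
\sigma_iu_{i+1}^{(l_i)}=u_i,\qquad\text{where } l_i=n_{i+1}-n_i,\quad\sigma_i=(-1)^{l_i}s_is_{i+1}.
\]
Let $U_1=(t+T/2)^{n_1}/n_1!$, and fix $K$ so large that $U_1\le u_1$ on $I$. Lemma \ref{lem:under} gives inductively polynomials $U_{i+1}$ with $\sigma_iU_{i+1}^{(l_i)}=U_i$ and $0\le U_{i+1}\le u_{i+1}$ on $I$.

For $k>n_1$ let $n_i$ be the last one-sided index not exceeding $k-1$. Put $Q_{n_i}=s_iU_i$. Define $Q_n$ for $n<n_i$ by $Q_n=-Q_{n+1}'$, and for $n_i<n\le k-1$ by $Q_n(t)=-\int_0^tQ_{n-1}$. Then $Q_{n_j}=s_jU_j$ for all $j\le i$, and $Q_0\equiv\pm1$. There is no constraint at the other indices, so this is a chain. It satisfies $\sup_I|Q_{k-1}|\le e^T\sup_Iu_i$, as required.

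\textbf{Sign sequences.} By \eqref{eq:volt}, the chains on $[0,1]$ are exactly the families $Q_n=\eps_nu_n$ with $u_a=1$ and $u_{n+1}=c_n+V_nu_n$, where the constants $c_n$ are nonnegative. The integral of $u_b$ is smallest when all $c_n$ vanish. So (ii) follows from \eqref{eq:P}.
\end{proof}

\subsection{The values of the minimal time}
In this subsection $\Omega$ is a sign sequence. A \emph{run} is a string of consecutive steps that are all rises or all falls. Steps $n$ and $n+1$ have the same direction exactly when $\eps_{n+2}=\eps_n$. Hence (H) says that the runs have bounded length. We write $X\asymp Y$ if $X/Y$ lies between positive constants that depend only on the sign sequence.

\begin{lemma}\label{lem:mult}
Suppose that all runs have length at most $r$. There is $c_r\in(0,1]$, depending only on $r$, such that for $a\le m<b$,
\begin{equation}\label{eq:mult}
c_rP[a,m]P[m+1,b]\le P[a,b]\le P[a,m]P[m+1,b].
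\end{equation}
If in addition $P[1,N]\asymp\tau^{-N}$ for some $\tau>0$, then $T_*=\tau$ and
\begin{equation}\label{eq:regular}
P[a,b]\asymp T_*^{-(b-a+1)}.
\end{equation}
The additional assumption holds if the sequence is periodic.
\end{lemma}

\begin{proof}
Let $\xi_n$ be independent and uniformly distributed on $[0,1]$. Then $P[a,b]$ is the probability that $\xi_a,\dots,\xi_b$ rise and fall as prescribed. The events for $[a,m]$ and $[m+1,b]$ are independent, which gives the upper bound.

Conditionally on the first event, $\xi_m$ has density $v/\int_0^1v$, where $v=V_{m-1}\cdots V_a1$. We claim that this density is at least $3^{-r}/r!$ on $[1/3,2/3]$. This is clear if $a=m$. Otherwise, by the symmetry $t\mapsto1-t$, we may assume that the last maximal run in $[a,m]$ consists of $s\le r$ rises. Then $v$ is the $s$-fold integral from $0$ of a nonnegative nonincreasing function $w$. Since $\int_0^tw\ge t\int_0^1w$, we get
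\[
v(t)\ge\frac{t^s}{s!}\int_0^1w\ge\frac{t^s}{s!}\int_0^1v,
\]
which proves the claim. Reading the second block backwards gives the same bound for the conditional density of $\xi_{m+1}$. So, given both events, the required inequality between $\xi_m$ and $\xi_{m+1}$ has probability at least $c_r=(3^{-r}/r!)^2/18$. This proves \eqref{eq:mult}.

By \eqref{eq:mult}, $P[a,b]\asymp P[1,b]/P[1,a-1]$ for $a\ge2$. The second assertion now follows from items (i) and (ii) of Theorem \ref{thm:time}.

Finally, let the sequence have period $q$, and put $\pi_j=P[1,jq]$. Then $(\pi_j)$ is submultiplicative and $(c_r\pi_j)$ is supermultiplicative. By Fekete's lemma, $\gamma=\lim\pi_j^{1/j}$ exists and $c_r\pi_j\le\gamma^j\le\pi_j$. As $P[1,N]$ is nonincreasing in $N$, we get $P[1,N]\asymp\gamma^{N/q}$.
\end{proof}

\begin{proof}[Proof of items {\rm(iii)} and {\rm(iv)} of Theorem \ref{thm:time}]
We work on $I=[0,1]$. If $\eps_{n+2}=\eps_n$, then $V_{n+1}V_n=V_n^2$. The Hilbert--Schmidt norm of this operator is $1/\sqrt{12}=\kappa(2/\pi)^2$, where $\kappa=\pi^2/(4\sqrt{12})<1$. For a block attaining $\nu_k$, the product in \eqref{eq:P} contains at least $(\nu_k-2)/2$ disjoint pairs of this kind. Hence
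\[
m_k\le(2/\pi)^{k-1}\kappa^{(\nu_k-2)/2},
\]
and $T_*=\pi/2$ forces $\nu_k=o(k)$.

Conversely, let $\nu_k=o(k)$. Then the runs have length at most some $r$. A rise maps $\cos(\pi t/2)$ to $(2/\pi)\sin(\pi t/2)$, and a fall maps $\sin(\pi t/2)$ to $(2/\pi)\cos(\pi t/2)$. Both functions are at most $1$ and have integral $2/\pi$. Therefore
\begin{equation}\label{eq:alt}
P[a,b]\ge(2/\pi)^{b-a+1}\quad\text{if rises and falls alternate in }[a,b].
\end{equation}
Cut an arbitrary block of length $k$ after each $n$ with $\eps_{n+2}=\eps_n$. This gives at most $\nu_k+1$ pieces, and \eqref{eq:alt} applies to each of them. By \eqref{eq:mult} and \eqref{eq:P},
\[
c_r^{\nu_k}(2/\pi)^k\le m_k\le(2/\pi)^{k-1}.
\]
So $T_*=\pi/2$, and (iii) is proved.

For constant signs $m_k=1/k!$ and $T_*=\infty$. It remains to realize a given $\tau\in(\pi/2,\infty)$. Choose $r$ with $\tau^r/r!\le1$, and then $l$ with $c_r(2\tau/\pi)^l\ge1$. Every sequence of rises and falls comes from a sign sequence, so we construct the steps. Start with the block $[1,2]$ and one rise. Suppose that the steps in $[1,N]$ are chosen, and let $X_N=\tau^NP[1,N]$.
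\begin{itemize}
\item If $X_N\ge1$, append $r$ steps, all opposite to the last one.
\item If $X_N<1$, append $l$ alternating steps, the first being opposite to the last one.
\end{itemize}
All runs have length at most $r$. By \eqref{eq:mult} and \eqref{eq:alt}, the first operation multiplies $X_N$ by a factor in $[c_r\tau^r/r!,1]$, and the second by a factor in $[1,\tau^l]$. So at all stages $X_N$ stays in a fixed compact subset of $(0,\infty)$. By monotonicity $P[1,N]\asymp\tau^{-N}$ for all $N$, and Lemma \ref{lem:mult} gives $T_*=\tau$.
\end{proof}

\begin{remark}
For a periodic sign sequence satisfying (H), Lemma \ref{lem:mult} shows that $T_*$ is the radius of convergence of $\sum_NP[1,N]z^N$. These radii are computed in \cite[Sections 7 and 8]{Luck}. For example, the period $({+}{+}{+}{+}{-}{-}{-}{-})$ gives $T_*=\pi/\sqrt2$. The period $({+}{+}{+}{-})$, whose steps are two falls and two rises, gives the least positive root $1.8751\ldots$ of $\cos T\cosh T=-1$.
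\end{remark}

\begin{remark}\label{rem:pi}
Suppose that the even equations are uncontrolled and the odd ones have signs $+,-,+,-,\dots$. Then $T_*=\pi$. Indeed, let $G$ be the inverse of $-d^2/dt^2$ on $[0,1]$ with zero boundary values. It preserves positivity and has norm $\pi^{-2}$ in $L^2$. The chains with $Q_{2j+1}=(-1)^jG^j1$ give $m_{2j+1}\le\pi^{-2j}$, so $T_*\ge\pi$. Conversely, let $T<T_*$. At the one-sided indices in Lemma \ref{lem:limit}, the functions $u_n=|q_n|$ satisfy $u_{n+2}''=-u_n$ on $[-T/2,T/2]$. The numbers $M_n=\int_{-T/2}^{T/2}u_n\cos(\pi t/T)\,dt$ are positive and bounded, and two integrations by parts give $M_{n+2}\ge(T/\pi)^2M_n$. Hence $T\le\pi$.
\end{remark}

\section{Null-controllability}\label{sec:control}

We now deduce the controllability criteria and estimate the energy.

\begin{proof}[Proof of Theorem \ref{thm:control}]
Suppose that a block $[a,b]$ has no two-sided index. Choose signs with $\Omega_n\subset\eps_n[0,\infty)$ on it. A chain for these signs is also a chain for $\Omega$, so
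\begin{equation}\label{eq:fill}
\mu[a,b]\le P[a,b].
\end{equation}

\textbf{Item (iii).} If $T_*>0$, then Lemma \ref{lem:limit} produces arbitrarily long blocks without two-sided indices. Conversely, if such blocks exist, then $m_k\le(2/\pi)^{k-1}$ by \eqref{eq:fill} and \eqref{eq:P}. So $T_*\ge\pi/2$ by Theorem \ref{thm:time}.

\textbf{Item (i).} The first equivalence is part of Lemma \ref{lem:dual}. If (H) fails, then for every $k$ there is a block of length $k$ on which the signs in \eqref{eq:fill} can be chosen to depend only on the parity of the index. Its steps are all rises or all falls. Thus $m_k\le1/k!$ and $T_*=\infty$.

Suppose that (H) holds and $T_*=\infty$. The sign conditions in Lemma \ref{lem:limit} then hold on all of $\RR$, and $\widetilde\Omega$ has no two-sided index. By (H) it has one-sided indices $i<j$ of opposite signs with $l=j-i$ even. So one of the functions $F=\pm q_j$ satisfies $F\ge0$ and $F^{(l)}=\pm q_i\le0$ on $\RR$. By Taylor's formula, for all real $x$ and $t$,
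\[
0\le F(x+t)\le\sum_{m=0}^{l-1}F^{(m)}(x)\frac{t^m}{m!}.
\]
A polynomial of odd degree cannot be nonnegative, so $F^{(l-1)}(x)=0$ for every $x$. Hence $q_i\equiv0$, which contradicts Lemma \ref{lem:limit}.

\textbf{Item (ii) for $\lambda<1$.} Condition (H) is necessary by (i). Assume (H), fix $T>T_*$, and choose $\eta>0$ such that every state of norm at most $\eta$ can be transferred to the origin in time $T$ by a control of norm at most $\rho/2$.

For $-1<\theta<\min(1,-\lambda)$, the vector $(1,\theta,\theta^2,\dots)$ is an eigenvector of $A$ with eigenvalue $\lambda+\theta<0$. These vectors span a dense subspace, since a power series that vanishes on an interval is zero. So for any $\y_0$ there is $\z$ with $\|\y_0-\z\|_2\le\eta$ and $e^{tA}\z\to0$. On $[0,T]$ apply the control that transfers $\y_0-\z$ to the origin, and then switch it off. For $t\ge T$ the state is $e^{tA}\z$. Wait until its norm is at most $\eta$, and then transfer it to the origin. The total energy is at most $\rho^2/2$.

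\textbf{Item (ii) for $\lambda\ge1$.} Take $\g=\e_1+\e_2$. The components of $\p(t)$ are the Taylor coefficients of $(1+z)e^{-tz}$. By Parseval's identity,
\[
\int_0^\infty e^{-2\lambda t}\|\p(t)\|_2^2\,dt=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1+\cos\varphi}{\lambda+\cos\varphi}\,d\varphi\le1 .
\]
By \eqref{eq:pair}, every state that an admissible control transfers to the origin satisfies $|\langle\y_0,\e_1+\e_2\rangle|\le\rho$. So the system is not globally null-controllable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
\textbf{Item (i).} Let $0<T'<T_*$. By \eqref{eq:shift} there is a sequence of unit vectors $\g$ along which $\int_0^{T'}\|\dd\|_2^2\,dt\to0$. On $[0,T_*+1]$ the functions $\|\dd(t)\|_2$ are Lipschitz with the common constant $\Lambda=e^{T_*+1}$. Hence they tend to $0$ uniformly on $[0,T']$, and
\[
\|\dd(t)\|_2\le o(1)+\Lambda(t-T')\qquad(T'\le t\le T_*+1).
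\]
By \eqref{eq:dual}, $\En(T)^{-1}\le C(T-T')^3$ for $T\in[T_*,T_*+1]$, with $C$ independent of $T$ and $T'$. Letting $T'\to T_*$ proves (i).

\textbf{Item (ii).} Since $T_*<\infty$, condition (H) holds, and so does \eqref{eq:regular}. Let $T=T_*+\delta$, $\g\in\ell^2$ and $D^2=\int_0^T\|\dd\|_2^2\,dt$. By \eqref{eq:dual} it suffices to prove
\begin{equation}\label{eq:goal}
\|\g\|_2\le C\delta^{-3/2}D .
\end{equation}
Here and below, $C$ depends only on the sign sequence.

Choose $\alpha\in[0,\delta/4]$ and $\beta\in[T-\delta/4,T]$ at which $\|\dd\|_2\le2\delta^{-1/2}D$. We use \eqref{eq:volt} on $I=[\alpha,\beta]$, whose length $\tau$ lies in $[T_*+\delta/2,T_*+\delta]$. With $u_n=\eps_np_n$ and $u_n^+=\max(u_n,0)$ we have $u_n^+=u_n+d_n$. Put
\[
\eta_n=d_n(\alpha)+d_n(\beta)+\int_Id_n\,dt,\qquad\zeta_n=\eta_n+\tau(\eta_{n-1}+\eta_{n-2}),
\]
with $\eta_0=\eta_{-1}=0$. Then
\begin{equation}\label{eq:zeta}
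\Big(\sum_n\zeta_n^2\Big)^{1/2}\le C\delta^{-1/2}D .
\end{equation}

The set $J=\{n\ge3:\eps_n\ne\eps_{n-2}\}$ has bounded gaps. Fix $n\in J$ and define
\[
w=u_{n-1}^+(x_{n-2})+V_{n-2}u_{n-2}^+,\qquad v=u_n^+(x_{n-1})+V_{n-1}w .
\]
By \eqref{eq:volt} we have $0\le w-u_{n-1}\le\eta_{n-1}+\eta_{n-2}$ and $0\le v-u_n\le\zeta_n$ on $I$. The function $v$ is nonnegative and monotone, with its minimum at $x_{n-1}$. Steps $n-2$ and $n-1$ have opposite directions, so $v''=-u_{n-2}^+$ and $v$ is concave. With $M=\max_Iv$ it follows that $v(t)\ge M|t-x_{n-1}|/\tau$. Thus
\[
u_n\ge\frac M\tau\,V_{n-1}1-\zeta_n .
\]
Also $u_{m+1}\ge V_mu_m-\zeta_{m+1}$ for every $m$, by \eqref{eq:volt}. We iterate this $k$ times, integrate over $I$ and use \eqref{eq:P}:
\[
\int_Iu_{n+k}\,dt\ge M\tau^{k+1}P[n-1,n+k]-\sum_{j=0}^k\zeta_{n+j}\,\tau^{k-j+1}P[n+j,n+k].
\]
Let $\theta=\tau/T_*$, so that $1+\delta/(2T_*)\le\theta\le2$. By \eqref{eq:regular},
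\[
M\le C\theta^{-k}\int_I|u_{n+k}|\,dt+C\sum_{j=0}^k\theta^{-j}\zeta_{n+j}.
\]
The first term tends to $0$ as $k\to\infty$. Since $|u_n|\le M+\zeta_n$ on $I$, we obtain
\[
\max_I|p_n|\le C\sum_{j\ge0}\theta^{-j}\zeta_{n+j}\qquad(n\in J).
\]
We have $\sum_j\theta^{-j}\le C/\delta$. So Minkowski's inequality and \eqref{eq:zeta} give
\begin{equation}\label{eq:J}
\Big(\sum_{n\in J}\max_I|p_n|^2\Big)^{1/2}\le C\delta^{-3/2}D .
\end{equation}

Finally, consider the auxiliary pattern equal to $\RR$ on $J$ and to $\{0\}$ elsewhere. Its minimal time is $0$ by Theorem \ref{thm:control}(iii). Applying \eqref{eq:shift} to it, we get
\[
\|\g\|_2^2\le C\sum_{n\in J}\int_{1/4}^1p_n^2\,dt .
\]
Since $\alpha\le1/4$ and $\beta\ge T_*\ge\pi/2$, the interval $[1/4,1]$ lies in $I$. Hence \eqref{eq:J} implies \eqref{eq:goal}.
\end{proof}

\section{Discussion of the results and further questions}\label{sec:disc}

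The example in \cite{AIMR} separates an infinite system from its finite sections by their stability. With one-sided controls the same example separates them by local controllability, for every $\lambda$. It also bears on the question in \cite{AIMR} about conditions of Kalman or Fattorini--Hautus type. A sign sequence defines a system $\dot\y=A\y+B\mathbf h$ with $\mathbf h\ge0$ and $B=\operatorname{diag}(\eps_n)$. Here $B$ is always invertible and $A^*$ has no eigenvectors, so the literal analogue of Brammer's conditions always holds. Nevertheless $T_*$ takes every value in $[\pi/2,\infty]$.

For free controls, Theorem \ref{thm:control}(ii) replaces the condition $\lambda\le-1$ of \cite{AIMR} by the optimal condition $\lambda<1$. This is the elementary part of the paper. It belongs to the theory of null-controllability with vanishing energy \cite{PrZ, PPZ}, whose general spectral criterion asks for the spectrum to lie in the closed left half-plane, that is, for $\lambda\le-1$. The density of decaying eigenvectors, which we use instead, is a standard device for chaotic semigroups \cite{DSW}.

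Several other ingredients are classical. Functions whose derivatives keep prescribed signs, and the corresponding polynomials of least deviation from zero, go back to Bernstein; see the survey \cite{Boas}. The patterns with minimal times $\pi/2$ and $\pi$ correspond to his cyclically monotone functions and to Widder's completely convex functions \cite{Wid}. The identity in \eqref{eq:P} is well known, as is the theorem of Niven and de Bruijn that alternating permutations form the largest descent class, with exponential rate $2/\pi$; see \cite{dB, Luck}. What is new here, to our knowledge, is that these extremal problems determine exact controllability in $\ell^2$ and its minimal time, together with the resulting criterion (H), the gap $(0,\pi/2)$ and the energy estimates.

Some questions remain. We proved the upper bound in Theorem \ref{thm:energy} only for periodic sign sequences. It would be interesting to know whether it holds for all periodic patterns with $0<T_*<\infty$, and which rates occur without periodicity. Remark \ref{rem:pi} shows that half of the one-sided controls suffice if the time is doubled. We do not know the least possible $T_*$ when one-sided controls act on a set of equations of prescribed density. By Theorem \ref{thm:time}(i), this is now an extremal problem for polynomials.

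\end{document}
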